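\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}

\def\proof{\noindent{\bf Proof.}\ }
\def\eop{$\hfill\Box$\medskip}
\def\cone{{\rm cone}}
\def\ccone{\overline{\rm cone}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{\bf The All-or-Nothing Law for Approximate Proper Efficiency in Banach Spaces via Basic Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} Huong proved that the $e$-properly efficient solution set of a finite-dimensional linear vector optimization problem is empty or equal to the $e$-efficient solution set. We study this all-or-nothing law for linear problems with closed images in Banach spaces. If the criteria take values in a separable Banach lattice, we show that the law holds for all such problems on a decision space $Z$ if and only if no operator from $Z$ to the lattice has a range containing the closed span of a positive basic sequence. The same condition characterizes the validity of Isermann's theorem for these problems, and it implies bounded trade-offs. The characterization also holds for every closed convex cone which has a strictly positive functional and whose positive norm-one functionals accumulate weakly at zero. For the positive cone of an infinite-dimensional space $L^p(\mu)$, with $1\leq p<\infty$ and $\mu$ $\sigma$-finite, the law holds exactly when $\ell_p$ is not a quotient of $Z$. So, on an infinite-dimensional Hilbert decision space, it holds for every such $p$ except $p=2$.

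\medskip
\noindent{\bf Mathematics Subject Classification (2020).} 90C29, 90C48, 46B15, 46B40, 46B42.

\medskip
\noindent{\bf Key Words.} Linear vector optimization; $e$-proper efficiency; Isermann's theorem; Banach lattice; basic sequence; reflexivity.
\end{quote}

\section{Introduction}

Geoffrion~\cite{Ge68} called an efficient solution \textit{proper} when the trade-offs between the criteria at that solution are bounded. Borwein~\cite{Bo77,Bo80} and Benson~\cite{Be79} replaced the trade-offs by conditions on closed cones, which make sense for any ordering cone and in any dimension. These and other notions are compared in~\cite{GMZ94}. For linear problems with finitely many criteria the distinction disappears. By a theorem of Isermann~\cite{Is74}, every efficient solution is proper and minimizes a weighted sum with positive weights.

\medskip
Approximate versions of proper efficiency were introduced by Li and Wang~\cite{LW98} and by Rong and Ma~\cite{RM00}. Tuyen~\cite{Tu22} observed that approximately efficient solutions of linear problems can be improper. Huong~\cite{Hu23} then proved two cone criteria for approximate proper efficiency and found what remains of Isermann's theorem. For a finite-dimensional linear problem with a pointed polyhedral cone $K$ and an error $e\in K\setminus\{0\}$, either no $e$-efficient solution is proper or all of them are~\cite[Theorem~5.4]{Hu23}. We call this the \textit{all-or-nothing law}.

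\medskip
When there is one criterion for each time or each scenario, the image space is a function space ordered by its positive cone. The results known to us do not decide whether the law holds there. Luan and Yen~\cite{LY20} and Luan~\cite{Lu19} study infinite-dimensional linear problems whose ordering cones are given by finitely many inequalities. The separation theorems going back to Klee~\cite{Kl55} and Borwein~\cite{Bo77,Bo80} require a compact or weakly compact base (see~\cite[Proposition~2.2]{GGMT25}), and the scalarizations of approximate proper solutions in~\cite{GMP24} assume a strict separation property. The positive cone of an infinite-dimensional Banach lattice never has a weakly compact base.

\medskip
It is known that some hypothesis is needed. For a linear subspace, efficiency and Benson's proper efficiency correspond to the conditions ``no arbitrage'' and ``no free lunch'' of mathematical finance, which differ in infinite dimensions; see Kreps~\cite{Kr81}. Theorems of Kreps--Yan type, such as~\cite{Ro09}, produce strictly positive weights from the second condition. Our question concerns the passage from the first condition to the second.

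\medskip
We show that the answer depends jointly on the decision space $Z$ and the ordering cone $K\subset Y$. Throughout, $K$ is closed and convex and has a strictly positive functional. Say that a basic sequence in $Y$ is \textit{covered by $Z$} if its closed span lies in the range of a bounded linear operator from $Z$ to $Y$. Our first aim is to extend the finite-dimensional theory to linear problems with closed images, under the condition that no basic sequence in $K$ is covered by $Z$. We obtain both cone criteria, bounded trade-offs, Isermann's theorem and the all-or-nothing law.

\medskip
Our second and main aim is to prove that this condition is also \textit{necessary}, both for the law and for Isermann's theorem. Theorem~\ref{main} does so for the positive cone of every separable Banach lattice. It also does so for every \textit{thin} cone, that is, a cone whose positive norm-one functionals accumulate weakly at zero. Theorem~\ref{solid} gives a modified necessary and sufficient condition for solid cones whose proper exposed faces are thin. We do not obtain a characterization for all the remaining cones. For linear problems with closed images, the results have the following consequences.
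\begin{itemize}
\item Let $Z=L^q[0,1]$ and $K=L^p_+[0,1]$, where $1<q<\infty$ and $1\leq p<\infty$. The law fails exactly when $p=2$, $p=q$, or $2<p<q$.
\item A thin cone satisfies the law for all decision spaces if and only if it has a weakly compact base.
\item A decision space satisfies the law for all cones with a bounded base if and only if it is reflexive.
\item There is an infinite-dimensional decision space which satisfies the law for all separable order continuous Banach lattices.
\end{itemize}

The selection of basic sequences that we use is due to Kadec and Pe{\l}czy\'nski. The recession argument in Theorem~\ref{suff} is Huong's. Small nuclear perturbations, as in Lemma~\ref{perturb}, are a familiar device in the theory of quasi-complements (see~\cite{Jo73}); here they move a subspace off a cone. Characterizations of reflexivity by cones can be found in~\cite{CMPX13} and its references.

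\medskip
Section~\ref{S2} contains definitions and auxiliary facts. Criteria for $e$-proper efficiency are proved in Section~\ref{S3} and illustrated in Section~\ref{S4}. The main theorems are in Section~\ref{S5}, and their consequences are in Section~\ref{S6}.

\section{Preliminaries}\label{S2}

All spaces are real Banach spaces, and an \textit{operator} is a bounded linear map. For $D\subset Y$ we put $\cone\,D=\{td: t\geq 0,\ d\in D\}$ and write $\ccone\,D$ for its closure. The convex cone generated by $D$ is ${\rm pos}\,D$, and $d(y,D)$ is the distance from $y$ to $D$. For a convex cone $C\subset Y$, let
$$C^*=\{\varphi\in Y^*:\varphi\geq 0 \mbox{ on } C\},\qquad C^\#=\{\varphi\in Y^*:\varphi>0 \mbox{ on } C\setminus\{0\}\}.$$

An \textit{ordering cone} is a closed convex cone $K\neq\{0\}$ with $K^\#\neq\emptyset$. It is necessarily pointed. In a separable space, every nonzero pointed closed convex cone is an ordering cone (see~\cite{Kl55}). We say that $K$ has a \textit{bounded base} (a \textit{weakly compact base}) if $\{k\in K:\beta(k)=1\}$ is bounded (weakly compact) for some $\beta\in K^\#$.

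Fix a decision space $Z$ and an ordering cone $K\subset Y$. Given a nonempty set $X\subset Z$ and a map $f:X\to Y$, consider the problem
$$({\rm VP})\qquad\qquad {\rm Minimize}\ \, f(x)\ \, \mbox{subject to}\ \, x\in X.$$

\begin{Definition}{\rm (See~\cite{Hu23,RM00}) Let $e\in K$, $\bar x\in X$ and $\bar y=f(\bar x)-e$. The point $\bar x$ is \textit{$e$-efficient} if $(f(X)-\bar y)\cap(-K)\subset\{0\}$. It is \textit{$e$-properly efficient} if
\begin{equation}\label{Be}
\ccone\big[f(X)+K-\bar y\big]\cap(-K)=\{0\}.
\end{equation}}
\end{Definition}

The sets of such points are denoted by $E_e$ and $E^{Be}_e$, and the subscript is dropped when $e=0$. One always has $E^{Be}_e\subset E_e$.

\begin{Remark}\label{weights}{\rm Suppose that some $\lambda\in K^\#$ satisfies
\begin{equation}\label{scal}
\lambda(f(x))\geq\lambda(f(\bar x))-\lambda(e)\quad(\forall x\in X).
\end{equation}
Then $\lambda\geq 0$ on $\ccone[f(X)+K-\bar y]$, so $\bar x\in E^{Be}_e$.}
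\end{Remark}

\begin{Definition}{\rm Problem (VP) is \textit{linear} if $X$ is the intersection of a closed affine subspace of $Z$ with finitely many closed half-spaces, and $f(x)=Tx+b$ for an operator $T:Z\to Y$ and some $b\in Y$. It is a \textit{closed linear problem} if, in addition, $f(X)$ is closed.

The \textit{all-or-nothing law holds for $(Z,K)$} if, for every closed linear problem and every $e\in K\setminus\{0\}$, one has $E^{Be}_e=\emptyset$ or $E^{Be}_e=E_e$.}
\end{Definition}

The representation in the next lemma is essentially that of~\cite{LY20}. Its proof also shows that every linear problem is closed when $Z$ or $Y$ is finite-dimensional.

\begin{Lemma}\label{structure} For a closed linear problem, there are a closed subspace $L\subset T(Z)$ and finite sets $Q,D\subset Y$ such that
$$f(X)={\rm conv}\,Q+R,\quad\mbox{where}\quad R:=L+{\rm pos}\,D.$$
Moreover, for every $y\in Y$,
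\begin{equation}\label{union}
\ccone[f(X)-y]=\cone[f(X)-y]\cup R.
\end{equation}
\end{Lemma}
\proof Let $X_0$ consist of those directions of the affine subspace which are annihilated by the functionals defining the half-spaces. It has finite codimension in the space of all the directions. The Minkowski--Weyl theorem, applied in a finite-dimensional complement, gives $f(X)={\rm conv}\,Q+{\rm pos}\,D+T(X_0)$ with $Q$ and $D$ finite. Since $f(X)$ is closed, $T(X_0)$ can be replaced by its closure $L$. Then $L\subset f(X)-f(X)\subset T(Z)$.

The right-hand side of~\eqref{union} equals $L+{\rm pos}((Q-y)\cup D)$. This set is closed, being the preimage of a finitely generated cone in $Y/L$. Finally, for $q\in Q$, each $r\in R$ is the limit of $t^{-1}(q+tr-y)\in\cone[f(X)-y]$ as $t\to\infty$. \eop

A sequence $(u_n)$ is \textit{basic} if it is a Schauder basis of its closed span $[u_n]$. We use the following standard facts (see~\cite[Chapter~1]{AK06}). If $(u_n)$ is normalized and has basis constant $\kappa$, then the coefficient functionals of any subsequence extend to $Y$ with norms at most $2\kappa$. The only possible weak cluster point of such a sequence is $0$. In particular, it is weakly null if $[u_n]$ is reflexive.

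\begin{Lemma}\label{KP} {\rm (Kadec and Pe{\l}czy\'nski; see~\cite[Theorem~1.5.6]{AK06})} Let $A\subset Y$ be bounded with $d(0,A)>0$. Then $A$ contains no basic sequence if and only if its weak closure is weakly compact and does not contain $0$.
\end{Lemma}

\begin{Definition}{\rm A basic sequence $(u_n)$ in $Y$ is \textit{covered by $Z$} if $[u_n]\subset T(Z)$ for some operator $T:Z\to Y$.}
\end{Definition}

In that case $[u_n]$ is isomorphic to a quotient of the closed subspace $T^{-1}([u_n])$ of~$Z$. Our basic condition is

\medskip
\noindent{\bf (B)}\quad \textit{No basic sequence contained in $K$ is covered by $Z$.}

\begin{Definition}{\rm A closed convex cone $C\subset Y$ is \textit{thin} if $0$ belongs to the closure of $\{\psi\in C^*:\|\psi\|=1\}$ in the weak topology $\sigma(Y^*,Y^{**})$.}
\end{Definition}

The analogous condition for the weak$^*$ topology occurs in the study of compactly epi-Lipschitzian sets~\cite{BLM00}.

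\begin{Remark}\label{thin}{\rm The cone $C$ is thin in each of the following cases.

(a) The closed span of $C$ has infinite codimension. Indeed, its annihilator is then an infinite-dimensional subspace contained in $C^*$.

(b) $C$ is the positive cone of an infinite-dimensional space $L^p(\mu)$, with $1\leq p<\infty$ and $\mu$ $\sigma$-finite. Indeed, a normalized disjoint positive sequence in the dual space is weakly null.

(c) $Y$ is reflexive, $C-C$ is dense and ${\rm int}\,C=\emptyset$. Otherwise the weak closure $A$ of the norm-one elements of $C^*$ is weakly compact and misses $0$. Each element of $A$ is positive at some point of $C$. By compactness, a finite sum $k$ of such points satisfies $\inf_{\psi\in A}\psi(k)>0$, which forces $k\in{\rm int}\,C$.}
\end{Remark}

\begin{Lemma}\label{annih} Let $C$ be thin, let $N\subset Y^{**}$ be a finite-dimensional subspace, and let $\varepsilon>0$. Then there is a norm-one $\psi\in Y^*$ which is annihilated by $N$ and satisfies $\psi(y)\geq-\varepsilon\|y\|$ for all $y\in C$.
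\end{Lemma}
\proof Take a basis $(\xi_i)$ of $N$ and $g_j\in Y^*$ biorthogonal to it. Choose a norm-one $\chi\in C^*$ for which all $|\xi_i(\chi)|$ are sufficiently small, and normalize $\chi-\sum_i\xi_i(\chi)g_i$. \eop

\section{Criteria for $e$-Proper Efficiency}\label{S3}

The criteria rest on two propositions about the inequality
\begin{equation}\label{angle}
\|m\|\leq c\,d(m,-K)\quad(\forall m\in M),
\end{equation}
where $M$ is a closed convex cone. The first one finds a covered basic sequence when this inequality fails. The second one is a standard separation argument.

\begin{Proposition}\label{extract} {\rm (Extraction of a covered basic sequence)} Let $T:Z\to Y$ be an operator, $L\subset T(Z)$ a closed subspace and $N\subset Y$ a finite-dimensional subspace. Let $M\subset L+N$ be a closed convex cone with $M\cap(-K)=\{0\}$. If~\eqref{angle} fails for every $c>0$, then $K$ contains a normalized basic sequence $(u_n)$ which is covered by $Z$ and satisfies $\varphi(u_n)\to 0$ for every $\varphi\in K^*\cap M^*$.
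\end{Proposition}
\proof There are $m_n\in M$ and $k_n\in K$ with $\|m_n\|=1$ and $\|m_n+k_n\|\to 0$. Since $M$ and $K$ are weakly closed, every weak cluster point of $(m_n)$ lies in $M\cap(-K)=\{0\}$. So the weak closure of $\{m_n\}$ either contains $0$ or is not weakly compact. By Lemma~\ref{KP}, we may pass to a subsequence and assume that $(m_n)$ is basic, with basis constant at most $\kappa$. Passing to a further subsequence, we may assume that $\sum_n\|m_n+k_n\|<1/(2\kappa)$.

Let $m_n^*\in Y^*$ extend the coefficient functionals, with $\|m_n^*\|\leq 2\kappa$. The operator
$$Uy=y-\sum_n m_n^*(y)(m_n+k_n)$$
satisfies $\|U-I\|<1$ and $Um_n=-k_n$. Hence $U$ is invertible, $(k_n)$ is basic, and $V:=[k_n]$ is contained in $U(L)+U(N)$.

The subspace $V_1:=V\cap U(L)$ is closed and has finite codimension in $V$. As the span of the $k_n$ is dense in $V$, there is an $r$ with $V=V_1+{\rm span}\{k_1,\dots,k_r\}$. Let $k_n^*\in Y^*$ extend the coefficient functionals of $(k_n)$, and put $Py=y-\sum_{n\leq r}k_n^*(y)k_n$. Then
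$$[k_n]_{n>r}=P(V)=P(V_1)\subset PUT(Z).$$
Thus the vectors $u_n=k_{n+r}/\|k_{n+r}\|$ form a basic sequence covered by $Z$. For $\varphi\in K^*\cap M^*$ we have $0\leq\varphi(k_n)\leq\varphi(m_n+k_n)\to 0$. Since $\|k_n\|\to 1$, this gives $\varphi(u_n)\to 0$. \eop

\begin{Proposition}\label{separate} {\rm (Existence of strictly positive weights)} If a closed convex cone $M$ satisfies~\eqref{angle} for some $c>0$, then $K^\#\cap M^*\neq\emptyset$.
\end{Proposition}
\proof Take $\beta\in K^\#$. The function $g(y)=\beta(y)+c\|\beta\|\,d(y,-K)$ is continuous and sublinear. It is nonnegative on $M$ and negative on $-K\setminus\{0\}$. Separating $M$ from the open convex set $\{g<0\}$, we obtain $\lambda\in Y^*$ which is nonnegative on $M$ and negative on $\{g<0\}$. In particular, $\lambda\in K^\#$. \eop

\begin{Theorem}\label{criteria} {\rm (Criteria for $e$-proper efficiency)} Assume {\rm (B)}. Suppose that {\rm (VP)} is a closed linear problem, or that $X$ is convex and $f(x)=Tx+b$ for an operator $T$ with closed range. For $e\in K$, $\bar x\in X$ and $\bar y=f(\bar x)-e$, the following are equivalent:
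\begin{itemize}
\item[{\rm (a)}] $\bar x\in E^{Be}_e$;
\item[{\rm (b)}] $\ccone[f(X)-\bar y]\cap(-K)=\{0\}$;
\item[{\rm (c)}] there is $c>0$ with $\|f(x)-\bar y\|\leq c\,d(f(x)-\bar y,-K)$ for all $x\in X$;
\item[{\rm (d)}] some $\lambda\in K^\#$ satisfies~\eqref{scal}.
\end{itemize}
\end{Theorem}
\proof The closed convex cone $M=\ccone[f(X)-\bar y]$ lies in a sum $L+N$ as in Proposition~\ref{extract}. In the first case this follows from Lemma~\ref{structure}, and in the second we take $L=T(Z)$. Clearly (a) implies (b). By Proposition~\ref{extract} and (B), statement (b) implies~\eqref{angle} for some $c$. By homogeneity and continuity, this is equivalent to~(c). Proposition~\ref{separate} shows that (c) implies (d), and Remark~\ref{weights} shows that (d) implies~(a). \eop

\begin{Remark}{\rm In a Banach lattice, $d(y,-K)=\|y^+\|$. So (c) bounds the norm of the gain $(f(x)-\bar y)^-$ by a multiple of the norm of the loss $(f(x)-\bar y)^+$. For $K=\mathbb R^m_+$ this is the approximate Geoffrion condition of~\cite{LW98}, and the equivalence of (a)--(c) is contained in~\cite[Theorem~3.3]{Hu23}. For $e=0$, statement (c) is the super efficiency of Borwein and Zhuang~\cite{BZ93}.}
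\end{Remark}

\section{Illustrative Examples}\label{S4}

In the first example, Theorem~\ref{criteria} applies to a cone which has neither an interior point nor a weakly compact base.

\begin{Example}{\rm Let $Z=\ell_2$, $Y=L^1[0,1]$ and $K=L^1_+[0,1]$. A normalized basic sequence covered by $Z$ spans a reflexive space, so it is weakly null. It cannot lie in $K$, where every norm-one element has integral $1$. Thus (B) holds. Fix $(\gamma_j)\in\ell_2$ and put $f(x)=\sum_jx_j(r_j+\gamma_j)$, where the $r_j$ are the Rademacher functions. By Khintchine's inequality, $f$ is an isomorphic embedding. Hence the four criteria are equivalent for every convex set $X\subset\ell_2$.}
\end{Example}

The next example shows that the law can fail with just two constraints.

\begin{Example}\label{fail}{\rm Let $Z=Y=\ell_p$, where $1\leq p<\infty$, let $K$ be the positive cone, and let $h^j$ be the unit vectors. Put $s(x)=\sum_j2^{-j}x_j$, $X=\{x:0\leq s(x)\leq 1\}$, $e=\frac12h^1$, and
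$$f(x)=s(x)h^1+\sum_{j\geq 1}x_j\big(h^{2j}-4^{-j}h^{2j+1}\big).$$
As $\|f(x)\|\geq\|x\|$, this linear problem is closed. If $f(x)-f(\bar x)+e\in-K$, then the coordinates $2j$ and $2j+1$ give $x=\bar x$, which is impossible. Hence $E_e=X$.

The functional $\lambda(y)=y_1+\sum_j(8^{-j}y_{2j}+2^{-j}y_{2j+1})$ is strictly positive, and $\lambda\circ f=s$. By Remark~\ref{weights}, $\bar x\in E^{Be}_e$ whenever $\bar s:=s(\bar x)\leq\frac12$. If $\bar s>\frac12$, then the points $x^j=\bar x-2^j\bar sh^j$ belong to $X$, and
$$f(x^j)+2^j\bar sh^{2j}-f(\bar x)+e\ \longrightarrow\ \big(\tfrac12-\bar s\big)h^1\in-K\setminus\{0\}.$$
Therefore $E^{Be}_e=\{x:0\leq s(x)\leq\frac12\}$, which is neither empty nor equal to $E_e$.}
\end{Example}

The last example explains why we require closed images.

\begin{Example}{\rm Use the formulas of Example~\ref{fail} with $Z=\ell_q$ and $Y=\ell_p$, where $1<q<p<\infty$. The map $f$ is still bounded, and the computations of $E_e$ and $E^{Be}_e$ are unchanged. However, Corollary~\ref{Lp} will show that the law holds for this pair $(Z,K)$. So $f(X)$ is not closed, and closedness cannot be omitted from our results.}
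\end{Example}

\section{The All-or-Nothing Law in Linear Vector Optimization}\label{S5}

We begin with the sufficiency of (B), which holds for every ordering cone.

\begin{Theorem}\label{suff} Assume {\rm (B)}. Let {\rm (VP)} be a closed linear problem, let $R$ be as in Lemma~\ref{structure}, and let $e\in K$.
\begin{itemize}
\item[{\rm (a)}] If $R\cap(-K)\neq\{0\}$, then $E^{Be}_e=\emptyset$ and $E=\emptyset$.
\item[{\rm (b)}] If $R\cap(-K)=\{0\}$, then $E^{Be}_e=E_e$, and every $\bar x\in E_e$ satisfies~\eqref{scal} for some $\lambda\in K^\#$.
\end{itemize}
\end{Theorem}
\proof In case (a), formula~\eqref{union} shows that~\eqref{Be} fails at every point. Also $f(X)+R\subset f(X)$, so no point is efficient. In case (b), formula~\eqref{union} shows that every $\bar x\in E_e$ satisfies statement (b) of Theorem~\ref{criteria}. Hence it satisfies statement (d) of that theorem, and Remark~\ref{weights} applies. \eop

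The next lemma is the main step toward necessity. It moves the span of a positive basic sequence so that it meets $K$ only at the origin, while a prescribed positive vector can still be approximately dominated from it.

\begin{Lemma}\label{perturb} Let $\varphi\in K^*$, possibly $\varphi=0$, be such that $F:=K\cap\ker\varphi$ is thin, and let $v\in F\setminus\{0\}$. Let $(u_n)\subset K$ be a normalized basic sequence with $\varphi(u_n)\to 0$. Then there are a subsequence $(w_j)$ of $(u_n)$ and an invertible operator $S:Y\to Y$ such that $L:=S([w_j])$ satisfies
\begin{equation}\label{bad}
L\cap K=\{0\}\quad\mbox{and}\quad v\in\overline{L-K}.
\end{equation}
\end{Lemma}
\proof Let $\kappa$ be the basis constant of $(u_n)$, and let $\xi\in Y^{**}$ be a weak$^*$ cluster point of this sequence. If $\varphi\neq 0$, fix $y_0$ with $\varphi(y_0)=1$. Otherwise put $y_0=0$. Set $\gamma=2(1+\|\varphi\|\,\|y_0\|)$ and choose $\theta\in(0,\frac12]$ with
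\begin{equation}\label{theta}
4\kappa\theta\,(\|v\|+\|y_0\|+\gamma)\leq\tfrac12.
\end{equation}
Put $\delta_k=\theta^{2^k}$. Then $\delta_{k+1}=\delta_k^2$ and $\sum_{i\geq k}\delta_i\leq 2\delta_k$.

\smallskip
\textit{Step 1: the subsequence.} For $k=1,2,\dots$ we choose, in this order, a term $w_k=u_{n_k}$ with increasing $n_k$, a functional $\psi_k$ and a vector $y_k$, such that
\begin{itemize}
\item[(i)] $\varphi(w_k)\leq\delta_k$, and $|\psi_i(w_k)|\leq\delta_k$ for all $i<k$;
\item[(ii)] $\|\psi_k\|=1$, $\xi(\psi_k)=0$, and $\psi_k$ vanishes at $v,w_1,\dots,w_k,y_0,\dots,y_{k-1}$;
\item[(iii)] $\psi_k(y)\geq-\delta_k^2\|y\|$ for all $y\in F$;
\item[(iv)] $\psi_k(y_k)=1$, $\varphi(y_k)=0$ and $\|y_k\|\leq\gamma$.
\end{itemize}
Infinitely many terms satisfy (i), because $\varphi(u_n)\to 0$ and $\xi(\psi_i)=0$ for $i<k$. Lemma~\ref{annih}, applied to $F$, gives (ii) and (iii). For (iv), take $y$ with $\|y\|\leq 2$ and $\psi_k(y)=1$, and put $y_k=y-\varphi(y)y_0$.

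\smallskip
\textit{Step 2: the operator.} Let $a_j\in Y^*$ extend the coefficient functionals of $(w_j)$, with $\|a_j\|\leq 2\kappa$. Choose indices $j(k)\leq k$ and signs $\sigma_k\in\{-1,1\}$ such that every pair $(j,\sigma)$ equals $(j(k),\sigma_k)$ for infinitely many $k$. Define
$$Sy=y+\sum_{j}a_j(y)\big(\theta^jv-\varphi(w_j)y_0\big)-\sum_k\sigma_k\delta_k\,a_{j(k)}(y)\,y_k.$$
By~\eqref{theta}, $\|S-I\|\leq\frac12$. So $S$ is invertible and $L$ is closed. For $y\in[w_j]$ we have $\varphi(y)=\sum_ja_j(y)\varphi(w_j)$. Together with $\varphi(v)=0$ and (iv), this gives $\varphi(Sy)=0$. Thus $L\cap K\subset F$.

\smallskip
\textit{Step 3: the intersection with $K$.} Let $y\in[w_j]$ and $Sy\in K$. By (ii) and (iv),
$$\psi_k(Sy)=\sum_{j>k}a_j(y)\psi_k(w_j)-\sigma_k\delta_ka_{j(k)}(y)-\sum_{i>k}\sigma_i\delta_ia_{j(i)}(y)\psi_k(y_i).$$
By (i), the first sum has absolute value at most $4\kappa\delta_k^2\|y\|$. The last sum has absolute value at most $4\kappa\gamma\delta_k^2\|y\|$. Since $Sy\in F$, property (iii) gives $\psi_k(Sy)\geq-2\delta_k^2\|y\|$. Dividing by $\delta_k$, we obtain
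$$\sigma_ka_{j(k)}(y)\leq\big(2+4\kappa(1+\gamma)\big)\delta_k\|y\|.$$
Let $k\to\infty$ through the indices belonging to a fixed pair $(j,\sigma)$. Then $\sigma a_j(y)\leq 0$. This holds for every $j$ and both signs, so $y=0$.

\smallskip
\textit{Step 4: the vector $v$.} Since $j(k)=j$ implies $k\geq j$, we have
$$\big\|\theta^{-j}Sw_j-\theta^{-j}w_j-v\big\|\leq\theta^{-j}\delta_j\,(\|y_0\|+2\gamma)\longrightarrow 0.$$
As $\theta^{-j}Sw_j\in L$ and $\theta^{-j}w_j\in K$, it follows that $v\in\overline{L-K}$. \eop

\begin{Proposition}\label{counter} {\rm (Failure of the law)} Let $\varphi\in K^*$ be such that $K\cap\ker\varphi$ is nonzero and thin. Suppose that $K$ contains a normalized basic sequence $(u_n)$ which is covered by $Z$ and satisfies $\varphi(u_n)\to 0$. Then:
\begin{itemize}
\item[{\rm (a)}] some closed linear problem has $E^{Be}\neq E$;
\item[{\rm (b)}] for every $e\in K\setminus\{0\}$, some closed linear problem has $\emptyset\neq E^{Be}_e\neq E_e=X$.
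\end{itemize}
\end{Proposition}
\proof Let $[u_n]\subset T_0(Z)$ for an operator $T_0$, and take $v$, $(w_j)$, $S$ and $L$ as in Lemma~\ref{perturb}. Put $Z_0=T_0^{-1}([w_j])$ and $T=ST_0$. Then $Z_0$ is a closed subspace and $T(Z_0)=L$. By~\eqref{bad}, $L\cap(-K)=\{0\}$, and there are $l_n\in L$ and $k_n\in K$ with
\begin{equation}\label{lunch}
l_n+k_n\longrightarrow-v.
\end{equation}
For $X=Z_0$ and $f=T$, the origin is therefore efficient but not properly efficient. This proves (a).

To prove (b), fix $\beta\in K^\#$. By~\eqref{lunch}, we may assume that $t_n:=-\beta(l_n)>0$ for all~$n$. Put
$$X=\{x\in Z_0:-1\leq\beta(Tx)\leq 0\},\qquad f(x)=Tx+\big(1+\beta(Tx)\big)e.$$
The image $f(X)$ is the sum of $L\cap\ker\beta$ and the segment joining $e$ to $l_1/t_1$. So the problem is a closed linear one.

For $x,\bar x\in X$, we have $f(x)-f(\bar x)+e=l+(1+\beta(l))e$, where $l=T(x-\bar x)\in L$ and $1+\beta(l)\geq 0$. If this vector lies in $-K$, then $l\in-K$. Hence $l=0$ and $e\in-K$, which is false. Thus $E_e=X$.

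A point $\bar x\in X$ with $\beta(T\bar x)=-1$ minimizes $\beta\circ f$ on $X$, so it belongs to $E^{Be}_e$ by Remark~\ref{weights}. On the other hand, $f(0)-e=0$ and $l_n/t_n\in f(X)$. Hence
$$l_n+k_n=t_n\big(l_n/t_n+k_n/t_n\big)\in\cone\big[f(X)+K-(f(0)-e)\big].$$
By~\eqref{lunch}, $0\notin E^{Be}_e$. \eop

The positive cones of $c_0$ and $C[0,1]$ are not thin. For such lattices we transport a given basic sequence into a thin face. We use two classical theorems.
\begin{itemize}
\item (Fonf~\cite{Fo81}; see also~\cite{FLP01}) Let $V$ be an infinite-dimensional Banach space. Suppose that there are countably many functionals $g_i$ of norm at most one such that each $y\in V$ satisfies $\|y\|=|g_i(y)|$ for some $i$. Then $V$ contains a subspace isomorphic to $c_0$.
\item (Sobczyk; see~\cite[Section~2.5]{AK06}) In a separable Banach space, every subspace isomorphic to $c_0$ is complemented.
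\end{itemize}

\begin{Lemma}\label{lattice} Let $K$ be the positive cone of a separable Banach lattice $Y$, and let $(u_n)\subset K$ be basic. Then there are $\varphi\in K^*$, a basic sequence $(u_n')\subset K\cap\ker\varphi$ and an operator $J:Y\to Y$ such that $K\cap\ker\varphi$ is thin and $[u_n']\subset J([u_n])$.
\end{Lemma}
\proof If $K$ is thin, take $\varphi=0$, $u_n'=u_n$ and $J=I$. Otherwise there are finitely many $\xi_i\in Y^{**}$ with $\|\psi\|\leq\sum_i|\xi_i(\psi)|$ for all $\psi\in K^*$. The element $w=\sum_i|\xi_i|$ then satisfies $|\xi|\leq\|\xi\|w$ for every $\xi\in Y^{**}$. By Kakutani's representation theorem (see~\cite[Section~1.b]{LT79}), $Y^{**}$ is lattice isomorphic to $C(\Omega)$ for a compact space $\Omega$. The assertion is not affected by an equivalent renorming, so we regard $Y$ as a closed sublattice of $C(\Omega)$.

We will find points $\omega_i\in\Omega$ whose evaluations are linearly independent on $Y$, and put $\varphi(y)=\sum_i2^{-i}y(\omega_i)$. Then
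$$K\cap\ker\varphi=\{y\in K:y(\omega_i)=0\ \mbox{for all}\ i\},$$
and this cone is thin by Remark~\ref{thin}(a).

Let $(z_n)$ be dense in $\{y\in K:\|y\|\leq 1\}$, and define $\pi:\Omega\to[0,1]^{\mathbb N}$ by $\pi(\omega)=(z_n(\omega))_n$. Note that $\pi(\omega)=t\pi(\omega')$ implies $y(\omega)=ty(\omega')$ for all $y\in Y$.

\smallskip
First, suppose that $\pi(\Omega)$ lies on countably many rays from the origin. On each ray that meets it, choose the point of the compact set $\pi(\Omega)$ farthest from the origin, and choose a preimage of that point. Every $y\in Y$ attains its norm at one of these preimages. By the theorems of Fonf and Sobczyk, $[u_n]$ contains a subspace $V_0$ isomorphic to $c_0$, and there is a projection of $Y$ onto $V_0$.

Being infinite-dimensional, the lattice $Y$ contains a normalized disjoint positive sequence $(d_i)$. In the norm of $C(\Omega)$, it is equivalent to the unit vector basis of $c_0$. Choose $\omega_i$ with $d_{2i-1}(\omega_i)=1$, and put $u_n'=d_{2n}$. By disjointness, the evaluations at the $\omega_i$ are independent and vanish at every $u_n'$. Let $J$ be the projection onto $V_0$ followed by an isomorphism of $V_0$ onto $[u_n']$.

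\smallskip
Now, suppose that $\pi(\Omega)$ does not lie on countably many rays. Then, for some integers $m,r\geq 1$, the same is true of $\pi(\Omega_0)$, where $\Omega_0=\{z_m\geq 1/r\}$. On $\{z_m>0\}$ define
$$\rho=\big(\min\{z_n/z_m,\,r\}\big)_n,$$
with values in $H=[0,r]^{\mathbb N}$. As $\rho=\pi/z_m$ on $\Omega_0$, the compact set $\rho(\Omega_0)$ is uncountable, so it contains a Cantor set. By Tietze's theorem, there is a continuous $\Theta:H\to[0,1]$ with $\Theta(\rho(\Omega_0))=[0,1]$.

For $h\in C(H)$, let $Gh=z_m\cdot(h\circ\rho)$, extended by zero to $\Omega$. Then $G:C(H)\to C(\Omega)$ is a bounded lattice homomorphism. It maps the constant $1$ to $z_m$ and the coordinate functions to $z_n\wedge rz_m$. By the lattice form of the Stone--Weierstrass theorem, its range lies in $Y$. Hence $J_1h=G(h\circ\Theta)$ defines a positive operator $J_1:C[0,1]\to Y$ with $\|J_1h\|\geq\|h\|/r$. Choose $\omega_i\in\Omega_0$ such that the numbers $\Theta(\rho(\omega_i))$ are distinct points of $[\frac12,1]$. The evaluations at the $\omega_i$ are independent on the range of $J_1$.

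There is a positive isometry $J_2:Y\to C[0,1]$ whose values vanish on $[\frac12,1]$. Indeed, regard $y\in Y$ as a continuous function on the compact metric space $\pi(\Omega)$, and compose it with a continuous map from a Cantor set in $(0,\frac12)$ onto $\pi(\Omega)$. Assign the value $0$ on $\{0\}\cup[\frac12,1]$ and interpolate linearly on the remaining intervals. Now $J=J_1J_2$ is a positive isomorphic embedding whose values vanish at every $\omega_i$. So we can take $u_n'=Ju_n$. \eop

We can now prove the main result.

\begin{Theorem}\label{main} Let $Z$ be a Banach space. Let $K$ be the positive cone of a nonzero separable Banach lattice, or a thin ordering cone in any Banach space. The following are equivalent:
\begin{itemize}
\item[{\rm (a)}] the all-or-nothing law holds for $(Z,K)$;
\item[{\rm (b)}] there is one $e\in K\setminus\{0\}$ such that every closed linear problem has $E^{Be}_e=\emptyset$ or $E^{Be}_e=E_e$;
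\item[{\rm (c)}] every closed linear problem has $E^{Be}=E$;
\item[{\rm (d)}] every efficient solution of a closed linear problem minimizes $\lambda\circ f$ on $X$ for some $\lambda\in K^\#$;
\item[{\rm (e)}] no basic sequence contained in $K$ is covered by $Z$.
\end{itemize}
\end{Theorem}
\proof By Theorem~\ref{suff}, (e) implies (a) and (d). Clearly (a) implies (b), and (d) implies (c) by Remark~\ref{weights}.

Suppose that (e) fails. Then there is $\varphi\in K^*$ such that $K\cap\ker\varphi$ is thin and contains a basic sequence covered by $Z$. For a thin cone we take $\varphi=0$. For a lattice cone we use Lemma~\ref{lattice}, noting that $[u_n]\subset T(Z)$ implies $[u_n']\subset JT(Z)$. After normalizing the sequence, Proposition~\ref{counter} shows that both (b) and (c) fail. \eop

For a solid cone with thin faces, only the basic sequences that approach a supporting hyperplane matter.

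\begin{Theorem}\label{solid} Let $K$ be an ordering cone with ${\rm int}\,K\neq\emptyset$ such that $K\cap\ker\varphi$ is thin for every nonzero $\varphi\in K^*$. Then statements {\rm (a)--(d)} of Theorem~\ref{main} are equivalent to each other and to the following condition:
\begin{itemize}
\item[{\rm (e$'$)}] no normalized basic sequence $(u_n)\subset K$ covered by $Z$ satisfies $\varphi(u_n)\to 0$ for a nonzero $\varphi\in K^*\setminus K^\#$.
\end{itemize}
\end{Theorem}
\proof If (e$'$) fails, then (b) and (c) fail by Proposition~\ref{counter}, and so do (a) and (d).

Assume (e$'$). Consider a closed linear problem and a point $\bar y$ for which the cone $M=\ccone[f(X)-\bar y]$ meets $-K$ only at $0$. Separating $M$ from $-{\rm int}\,K$ gives a nonzero $\varphi\in K^*\cap M^*$. If $\varphi\notin K^\#$, then Proposition~\ref{extract} and (e$'$) yield~\eqref{angle}, so Proposition~\ref{separate} applies. Thus $K^\#\cap M^*\neq\emptyset$ in either case. This is the implication from (b) to (d) in Theorem~\ref{criteria}, which is the only consequence of (B) used to prove Theorem~\ref{suff}. Hence the conclusions of Theorem~\ref{suff} hold, and they give statements (a)--(d) of Theorem~\ref{main}. \eop

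\begin{Example}{\rm The hypothesis on $K$ in Theorem~\ref{main} cannot simply be deleted. Let $W$ be a nonreflexive space with a locally uniformly rotund norm, such as $c_0$ with Day's norm. Give $Y=\mathbb R\times W$ the maximum norm and put $K=\{(t,w):t\geq\|w\|\}$. This cone is solid. Its base $\{t=1\}\cap K$ is not weakly compact, so $K$ contains a basic sequence by Lemma~\ref{KP}. Thus (e) fails for $Z=Y$.

Every nonzero $\varphi\in K^*\setminus K^\#$ is a positive multiple of $(t,w)\mapsto t-w^*(w)$, where $\|w^*\|=1=w^*(w_0)$ for a unit vector $w_0$. The face $K\cap\ker\varphi$ is a ray, so it is thin, and so is the zero face. If $(1,w_n)\in K$ and $\varphi(1,w_n)\to 0$, then $\|w_n+w_0\|\to 2$. Hence $w_n\to w_0$, and the sequence is not basic. By Theorem~\ref{solid}, the law holds for $(Z,K)$ for every $Z$.}
\end{Example}

\section{Applications to Classical Spaces and Cones}\label{S6}

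We recall a theorem of Kadec and Pe{\l}czy\'nski~\cite{KP62} (see also~\cite[Sections~5.2 and~6.4]{AK06}). Let $\mu$ be a probability measure and $V$ a closed subspace of $L^p(\mu)$, where $1\leq p<\infty$. Suppose that $V$ contains a normalized sequence converging to $0$ in measure, or that $p=1$ and $V$ is not reflexive. Then $V$ contains a subspace which is isomorphic to $\ell_p$ and complemented in $L^p(\mu)$.

\begin{Corollary}\label{Lp} Let $K$ be the positive cone of an infinite-dimensional space $L^p(\mu)$, with $1\leq p<\infty$ and $\mu$ $\sigma$-finite. The all-or-nothing law holds for $(Z,K)$ if and only if $\ell_p$ is not isomorphic to a quotient of $Z$. In particular, for $1<q<\infty$:
\begin{itemize}
\item[{\rm (a)}] if $Z$ is an infinite-dimensional Hilbert space, it fails exactly when $p=2$;
\item[{\rm (b)}] if $Z=\ell_q$, it fails exactly when $p=q$;
\item[{\rm (c)}] if $Z=L^q[0,1]$, it fails exactly when $p=2$, $p=q$, or $2<p<q$.
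\end{itemize}
\end{Corollary}
\proof After a change of density, $\mu$ is a probability measure. Then $K$ is a thin ordering cone, so Theorem~\ref{main} applies. If $\ell_p$ is a quotient of $Z$, then every normalized disjoint positive sequence is covered by $Z$.

Conversely, let $(u_n)\subset K$ be a normalized basic sequence with $[u_n]\subset T(Z)$. If $p>1$, it is weakly null. Hence $\int u_n\,d\mu\to 0$, and $u_n\to 0$ in measure. If $p=1$, then $\int u_n\,d\mu=1$, so $[u_n]$ is not reflexive. In both cases there is a projection $P$ of $L^p(\mu)$ onto a copy of $\ell_p$ contained in $[u_n]$. Then $PT$ maps $Z$ onto this copy.

The spaces in (a)--(c) are reflexive, so $\ell_1$ is not a quotient of any of them. For $p>1$, the space $\ell_p$ is a quotient of a reflexive $Z$ exactly when $\ell_{p'}$ embeds in $Z^*$, where $1/p+1/p'=1$. It remains to use the following facts for $1<r,s<\infty$ (see~\cite[Sections~2.1 and~6.4]{AK06}). The space $\ell_r$ embeds in an infinite-dimensional Hilbert space exactly when $r=2$, and in $\ell_s$ exactly when $r=s$. It embeds in $L^s[0,1]$ exactly when $r=2$, $r=s$, or $s<r<2$. \eop

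The sufficiency of a weakly compact base in the next corollary follows from classical separation theorems. The corollary shows when this hypothesis is unavoidable, even for linear problems.

\begin{Corollary}\label{cones} Let $K\subset Y$ be an ordering cone.
\begin{itemize}
\item[{\rm (a)}] If $K$ is thin, the law holds for $(Z,K)$ for every $Z$ if and only if $K$ has a weakly compact base.
\item[{\rm (b)}] If $K$ is the positive cone of a separable Banach lattice, the law holds for $(Z,K)$ for every $Z$ if and only if $\dim Y<\infty$.
\item[{\rm (c)}] For arbitrary $K$, the law holds for $(Z,K\times K)$ for every $Z$ if and only if $K$ has a weakly compact base.
\end{itemize}
\end{Corollary}
\proof Let $A$ be the weak closure of $\{k\in K:\|k\|=1\}$. If $A$ is weakly compact and misses $0$, then any $\beta\in K^\#$ has a positive minimum $\gamma$ on $A$. The corresponding base lies in $[0,1/\gamma]\cdot A$, so it is weakly compact. Conversely, if $B$ is a weakly compact base, then $A\subset[a,b]\cdot B$ for some $0<a\leq b$. By Lemma~\ref{KP}, $K$ has a weakly compact base if and only if it contains no basic sequence.

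Every basic sequence in $Y$ is covered by $Z=Y$. So (a) follows from Theorem~\ref{main}. So does (b), because an infinite-dimensional lattice contains a disjoint sequence of nonzero positive vectors, and such a sequence is basic.

If $K$ has a weakly compact base, then so does $K\times K$, and Theorem~\ref{suff} applies. Otherwise $Y$ is infinite-dimensional and $K\times\{0\}$ contains a basic sequence. This cone is thin by Remark~\ref{thin}(a). It equals $(K\times K)\cap\ker\varphi$ for $\varphi(y,y')=\beta(y')$, where $\beta\in K^\#$. Proposition~\ref{counter} with $Z=Y$ completes the proof of (c). \eop

Finally, we fix the decision space and let the image space and the cone vary.

\begin{Corollary}\label{spaces} Let $Z$ be a Banach space.
\begin{itemize}
\item[{\rm (a)}] The law holds for $(Z,K)$ for all ordering cones $K$ in all Banach spaces if and only if $\dim Z<\infty$.
\item[{\rm (b)}] It holds for all ordering cones with a bounded base if and only if $Z$ is reflexive.
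\item[{\rm (c)}] If $Z$ is the Gowers--Maurey space~{\rm\cite{GM93}}, it holds for the positive cone of every nonzero order continuous Banach lattice with a strictly positive functional.
\end{itemize}
\end{Corollary}
\proof (a) A finite-dimensional space covers no basic sequence, so Theorem~\ref{suff} applies. If $\dim Z=\infty$, take a normalized basic sequence $(u_n)$ in $Z$ with coefficient functionals $a_n$. Let $C=\{z\in[u_n]:a_n(z)\geq 0\ \mbox{for all}\ n\}$. The functional $\sum_n2^{-n}a_n$ is strictly positive on $C$. Hence $C\times\{0\}$ is a thin ordering cone in $Z\times\ell_2$. It violates (B), so Theorem~\ref{main} shows that the law fails.

(b) A normalized basic sequence covered by a reflexive space is weakly null, so it cannot lie in a cone with a bounded base. If $Z$ is not reflexive, fix a norm-one $z^*\in Z^*$ and put $C=\{z:\|z\|\leq 2z^*(z)\}$. The bounded base $C\cap\{z^*=1\}$ contains a translate of a ball of $\ker z^*$, so it is not weakly compact. By Lemma~\ref{KP}, $C$ contains a basic sequence. As in (a), the law fails for $C\times\{0\}\subset Z\times\ell_2$.

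(c) Every infinite-dimensional closed subspace of an order continuous Banach lattice contains an unconditional basic sequence~\cite[Theorem~1.c.9]{LT79}. If (B) failed, some infinite-dimensional quotient of a closed subspace of $Z$ would therefore have an unconditional basis. It would then be a direct sum of two infinite-dimensional closed subspaces. Ferenczi~\cite{Fe99} proved that no quotient of a closed subspace of the Gowers--Maurey space has such a decomposition. Thus (B) holds, and Theorem~\ref{suff} gives the law. \eop

\end{document}
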